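# Sharp Rates for Convex Optimization over Denjoy–Carleman Classes in a Serial Finite-Bit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far extra smoothness improves the rate $\exp[-\Theta(\sqrt n)]$ of fixed-dimensional convex optimization when bit operations are charged and oracle replies must be read in full. To each Denjoy–Carleman class, given by a log-convex weight with $M_k/M_{k-1}\ge k$, we attach an explicit exponent $\Phi_M(n)$. We construct one convex objective in the class on which every program, even a randomized one with unlimited memory, has gap at least $2^{-C\Phi_M(n)}$ along an infinite sequence of rounds. A single deterministic program, which is not told the class, attains gap $2^{-c\Phi_M(n)}$ at every late round, where $c$ and the onset depend on the objective. Linear convergence can therefore be guaranteed on such a class exactly when the class is quasianalytic. The exponent is $n/\log n$ for every nonanalytic Gevrey class, and every power strictly between $n^{1/2}$ and $n$ occurs.

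The linear rate cannot be made uniform. On a bounded set of convex functions that are analytic around their minimizers, every deterministic program has worst-case exponent $O(n^{2/3}\log^{1/3}n)$. In one dimension this exponent is attained if only reply bits are charged.

## 1 Introduction

When precision has a price, the cost of minimizing a convex function depends on how many queries must be made at high precision. Anonymous (2026) introduced a serial finite-bit model of this cost and proved that its optimal eventual rate, for objectives with Lipschitz gradient, is $\exp[-\Theta(\sqrt n)]$ after $n$ rounds. The hard objective in that paper is not twice continuously differentiable. The paper also observes that classical lower bounds for $C^\infty$ zero finding do not bound the objective gap, because a smooth function can be arbitrarily flat.

We show that the permitted amount of flatness determines the rate. Suppose that a flat function in a given class needs distance $w$ to rise by $2^{-L}$. Then $\log(1/w)$ bits of the minimizer can be hidden below height $2^{-L}$, and recovering them takes order $\log(1/w)$ replies of length $\Omega(L)$. We prove that this cost of order $L\log(1/w)$ can be forced, and that all remaining work takes $O(L)$ rounds.

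**Contributions.** The dimension is fixed throughout. In the first three items, the objective is fixed before $n\to\infty$.

- **A lower construction for each class.** One objective defeats all programs, including randomized ones, along a subsequence of rounds. For $C^k$ objectives, the construction gives a root-exponential lower bound at every late round. This also settles the randomized case left open by Anonymous (2026).
- **A matching upper construction.** One program attains the optimal order on all the classes at once, with objective-dependent constants. To avoid losing a logarithm, it uses the objective's own oracle to multiply integers in linear time.
- **The threshold for linear convergence.** A class admits linear convergence if and only if it is quasianalytic.
- **A uniform lower bound for analytic objectives.** Bump functions are unavailable here. We instead move the minimizer of a convex polynomial while keeping all past replies exact, which limits deterministic worst-case guarantees.

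## 2 Related Work

We compare earlier results by the regularity they assume and by whether the hard instance is fixed.

### 2.1 Upper Bounds

The algorithm of Anonymous (2026) needs $O(L^2)$ rounds for gap $2^{-L}$. Newton's method with doubling precision finds a simple zero much faster (Brent, 1976). Our objectives may have singular Hessians and may be flat in some directions only.

The upper construction uses several known tools. These are rounded ellipsoids (Grötschel et al., 1988), Newton refinement of polynomial factorizations (Schönhage, 1982), and universal search (Levin, 1973). Growth estimates for convex functions of finite type, and subspaces defined by order of vanishing, appear in Bruna et al. (1988) and Schulz (1991). Our estimate for flat functions follows the method of Bang (1953).

### 2.2 Lower Bounds

The closest result is Theorem 2 of Anonymous (2026). It treats deterministic programs, its objective depends on the program, and it holds along a subsequence. We retain its nested intervals and its charge for precise replies. These ideas have precedents in Sikorski & Trojan (1990), who bound the distance to a zero of one $C^\infty$ function, and in Tsitsiklis & Luo (1987).

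Our counting step is a string-guessing argument like that of Braun et al. (2017). Our mollifiers are the classical ones from the Denjoy–Carleman theorem (Hörmander, 1983, Section 1.3). Hinder & Jiang (2026) combine sequences of hard instances into asymptotic lower bounds for Hilbert-space and stochastic problems. Basu et al. (2026) bound the number of one-bit queries for convex feasibility. For analytic zero finding, Brent et al. (1973) used perturbations that vanish at past queries to bound the order of convergence. Our analytic construction must also preserve convexity.

## 3 Problem Setup and Computational Model

An objective $F:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex, has a Lipschitz gradient, and attains its minimum $F^*$. We write $\log$ for the binary logarithm.

### 3.1 Reply Protocol and Resources

We use the model of Anonymous (2026). A program has finite control and finitely many sequential tapes. Its input, of length $A$, consists of $d$ and a dyadic anchor $a$.

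- **Queries.** A query consists of a rational point $x$ and a precision $p$ written in unary. A legal reply gives $F(x)$ and $\nabla F(x)$ on the grid $\eta_p\mathbb Z$, where $\eta_p=2^{-8p}$, with error at most $\eta_p$ per field. It may signal overflow only if some field has modulus at least $2^{8p}-\eta_p$. Its length is $2[2+(d+1)(16p+4)]$.
- **Rounds.** A round consists of one call and at most $2^{12}d$ bit reads, bit writes, or head moves. Each useful reply must be scanned completely before the round in which the next arrives. Intervening rounds make the padding call $(a,0)$. The stored report after round $n$ is $z_n$.
- **Storage.** Live storage is at most $2^{20}\{A+d[p+\lceil\log(d+1)\rceil]\}$ bits. Here $p$ is the working precision, which a program may declare by a unary ruler.

The lower bounds use anchor $0$ and the *nearest-grid oracle*. This oracle rounds each field to the nearest grid point, breaks ties toward zero, and signals overflow when a rounded field exceeds $2^{8p}$ in modulus. A randomized program may also read fair random bits. The scans of different useful replies occupy disjoint sets of rounds, and

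$$\text{a complete scan at precision }p\text{ occupies at least }p/128\text{ rounds.}\tag{1}$$

### 3.2 Smoothness Classes and Their Exponents

A *weight* is a sequence $M_k=\mu_1\cdots\mu_k$, with $M_0=1$, such that $\mu_k$ is nondecreasing and $\mu_k\ge k$. A function is of class $C^M$ if locally $|\partial^\alpha F|\le C^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$. Let $\mathcal F_M$ consist of the admissible objectives that are $C^M$ near some minimizer. The class is *quasianalytic* if $\sum_k1/\mu_k=\infty$. By the Denjoy–Carleman theorem, this holds exactly when $C^M$ functions are determined by their Taylor series at a point.

For $L>0$, let $s>\mu_1$ be the unique solution of

$$\sum_{j\ge1}\max\{0,\log(s/\mu_j)\}=L.$$

Define

$$w_M(L)=\sum_{j\ge1}\min\{1/s,1/\mu_j\},\qquad T_M(L)=L\log\Big(2+\frac1{w_M(L)}\Big),\qquad \Phi_M=T_M^{-1}.$$

In the quasianalytic case, $w_M=\infty$ and $\Phi_M(n)=n$. Otherwise $w_M$ decreases continuously to zero, so $\Phi_M(n)=o(n)$. Since $T_M(L)/L$ is nondecreasing,

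$$\Phi_M(Kn)\le K\Phi_M(n)\qquad(K\ge1).\tag{2}$$

**Table 1.** Examples, with entries up to constant factors.

| $\mu_k$ | $L$ in terms of $s$ | $T_M(L)$ | $\Phi_M(n)$ |
|---|---|---|---|
| $k$ (analytic) | $s$ | $L$ | $n$ |
| $k\log^\gamma(2k)$, $\gamma>1$ | $s/\log^\gamma s$ | $L\log\log L$ | $n/\log\log n$ |
| $k^\gamma$, $\gamma>1$ (Gevrey) | $s^{1/\gamma}$ | $L\log L$ | $n/\log n$ |
| $k2^{k^\gamma}$, $\gamma>0$ | $(\log s)^{1+1/\gamma}$ | $L^{(2\gamma+1)/(\gamma+1)}$ | $n^{(\gamma+1)/(2\gamma+1)}$ |

## 4 Main Results

**Theorem 1 (Every-round upper bound).** *There is one deterministic program in the model of Section 3.1 with the following properties.*

*(a) For every $d$, every weight $M$, and every $F\in\mathcal F_M$, there are instance-dependent $c>0$ and $n_0$ such that every legal transcript satisfies*
$$F(z_n)-F^*\le2^{-c\Phi_M(n)}\qquad(n\ge n_0).$$

*(b) If $F$ is admissible and $C^\infty$ near a minimizer, the gap is at most $2^{-\omega(\sqrt n)}$.*

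*(c) If $M$ is a Gevrey weight and $F\in\mathcal F_M$, then for some $c>0$ the nearest-grid run has gap at most $2^{-cn}$ for infinitely many $n$.*

**Theorem 2 (One hard objective for all programs).** *Fix $d$ and use the nearest-grid oracle. In each case below there is one admissible $F$ on which the bound holds almost surely for every randomized program with unlimited storage. The constant $C$ depends only on $d$.*

*(a) Given a weight $M$, one can take $F\in C^M(\mathbb R^d)$, with a fixed sequence $n_b\to\infty$, such that*
$$F(z_{n_b})-F^*\ge2^{-C\Phi_M(n_b)}\qquad\text{for all large }b.$$

*(b) Given $k\ge1$, one can take $F\in C^k(\mathbb R^d)$ with gap at least $2^{-C\sqrt{kn}}$ for all large $n$.*

*(c) Given $\Psi(n)=\omega(\sqrt n)$, one can take $F\in C^\infty(\mathbb R^d)$ with gap at least $2^{-\Psi(n)}$ for all large $n$.*

Thus $\Phi_M$ is the optimal order of the exponent on $\mathcal F_M$. Theorem 1(c) shows that the subsequence in Theorem 2(a) cannot in general be replaced by all late rounds.

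**Corollary 3.** *Some program achieves $F(z_n)-F^*\le2^{-\Omega_F(n)}$ on every $F\in\mathcal F_M$ if and only if $C^M$ is quasianalytic.*

For uniform guarantees, let $\mathcal H$ consist of the convex $f:\mathbb R\to\mathbb R$ that have a 1-Lipschitz derivative and a minimizer in $[-1,1]$, and that agree on $(-2,2)$ with a holomorphic function bounded by $1$ on $|z|<2$. Theorem 1 gives linear convergence on each member.

**Theorem 4 (Uniform analytic bounds).** *There is an absolute constant $C$ such that the following hold for $N,n,L\ge2$.*

*(a) Every deterministic method making $N$ exact first-order queries has gap at least $2^{-CN^2\log N}$ on some $f\in\mathcal H$.*

*(b) For every $d$, every deterministic program, and every $n$, there is $f\in\mathcal H$ such that the nearest-grid run on $F(x)=f(x_1)$ satisfies*
$$F(z_n)-F^*\ge2^{-Cn^{2/3}\log^{1/3}n}.$$
*This also holds if $n$ counts reply bits and computation is free.*

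*(c) If $d=1$ and computation is free, then $O(\sqrt{L/\log L})$ calls of precision $O(L)$ suffice for gap $2^{-L}$ on all of $\mathcal H$.*

The deterministic oracle complexity of $\mathcal H$ is therefore $\Theta(\sqrt{L/\log L})$ calls, or $\Theta(L^{3/2}/\sqrt{\log L})$ reply bits.

Appendix A gives two estimates for weights. Appendices B, C, and D prove Theorems 1, 2, and 4.

## 5 Upper Bound: Localization in the Flat Directions

### 5.1 Algorithm Overview

Let $F$ be $C^\infty$ near a minimizer $x^*$. Define

$$V=\{e\in\mathbb R^d:F(x^*+te)-F^*=O(|t|^k)\text{ as }t\to0,\text{ for every }k\}.$$

Midpoint convexity and $F\ge F^*$ show that $V$ is a linear subspace. Let $r(L)$ be the largest $r\le1$ such that $F(x^*+e)\le F^*+2^{-L}$ for all $e\in V$ with $\|e\|\le r$.

Choose $\dim V$ coordinates, denoted by $v$, onto which $V$ projects bijectively. Write $x=(v,y)$ and $x^*=(v^*,y^*)$. For $v$ in a small cube $U$ around $v^*$, the function $F(v,\cdot)$ has a unique minimizer $y(v)$ (Lemma 11). Algorithm 1 makes cuts only in $v$. It contains finitely many constants that depend on $F$, and universal search later removes the need to know them.

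> **Algorithm 1.** Localization in the flat directions
>
> Set $L\leftarrow L_0$. Let $E$ be a unit ball containing $U$. Repeat:
> 1. Let $v$ be the center of $E$ and put $\varepsilon=2^{-L}$.
> 2. If $v\notin U$, cut $E$ with the normal of a violated face and return to step 1.
> 3. Compute a dyadic $z\approx(v,y(v))$. Query $z$ to obtain $g$ within $\varepsilon^5$ of both $\nabla F(z)$ and $\nabla F(v,y(v))$.
> 4. If $\|g\|\le\varepsilon$, submit $(z,L)$ and double $L$. Otherwise cut $E$ with the $v$-part $g_v$ of $g$.

An *epoch* consists of the iterations with one value of $L$. If $V=\{0\}$, there is no ellipsoid and step 4 always submits.

### 5.2 Linear-Cost Arithmetic and the Rate

Ordinary fast multiplication would cost an extra factor $\log L$, which is the whole difference between the analytic and Gevrey rates. We avoid it by using a point where $F$ has positive curvature. A second difference of $F$ there approximates a fixed multiple of the product of its two increments.

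With this arithmetic, $y(v)$ can be found in $O(L)$ rounds by repeatedly minimizing interpolating polynomials of fixed degree. A volume argument allows only $O(\log(2/r(3L)))$ cuts through epoch $L$. Finally, $r$ is bounded below in terms of $w_M$, which gives Theorem 1.

## 6 Lower Bound: A Fixed Instance in Each Class

### 6.1 Nested Patches

For $j\ge1$, put $\ell_j=8^{-j}$. Let $u_j$ be an even smooth probability density supported in $[-\ell_j/8,\ell_j/8]$. *Block $b$* consists of the levels $2^b\le j<2^{b+1}$. Given a nondecreasing sequence $L_b\ge1$, set

$$\sigma_j=2^{-L_b}8^{-j}\ \ (j\text{ in block }b),\qquad S_j=\sum_{i\ge j}\sigma_i,\qquad\theta_j=S_{j+1}/\sigma_j\le\tfrac17.$$

With $t_+=\max\{t,0\}$, define the convex 1-Lipschitz patch

$$\phi_j(t)=(t-\ell_j)_++\tfrac12(-t)_++\tfrac12\big(-t-2(1+\theta_j)\ell_j\big)_+.$$

For signs $\xi_j\in\{\pm1\}$, let $c_1=0$ and $c_{j+1}=c_j+\xi_j\ell_j/2$. Put $I_j=[c_j-3\ell_j,c_j+3\ell_j]$. The objective is $F(x)=f_\xi(x_1)$, where

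$$f_\xi(x)=\sum_{j\ge1}\sigma_j\,(\phi_j*u_j)\big(\xi_j(x-c_j)\big).\tag{3}$$

The third term of $\phi_j$ compensates exactly for the displacement of all deeper patches. As a result, even an exact reply outside $I_j$ reveals nothing about $\xi_j,\xi_{j+1},\dots$.

### 6.2 Precision Costs and the Rate Lower Bound

All signs in block $b$ are hidden below height $2^{-L_b}$. For random signs, recovering them requires $\Omega(2^b)$ replies of precision $\Omega(L_b)$. The function belongs to $C^M$ if $w_M(L_b)\le2^{-6\cdot2^b}$. Taking equality forces $\Omega(2^bL_b)=\Omega(T_M(L_b))$ rounds.

The grouping into blocks matters for Gevrey weights. If each level had the largest height that the class allows, the required precisions would grow geometrically, and their sum would be only $O(L)$.

## 7 Discussion and Limitations

The exponent $\Phi_M$ is sharp in its order in $n$. The constant $c$ in Theorem 1 depends on the objective, through its order of vanishing and through universal search, and it can be extremely small. The exponent constant of Anonymous (2026) depends only on $d$. We do not know whether ours can depend only on $d$ and $M$.

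Our program meets the storage constraint by declaring a working precision proportional to its elapsed work. For nonquasianalytic classes, we do not prove the additional bound $p=O(L)$ that the earlier algorithm satisfies.

Theorem 4 concerns deterministic methods. Its matching upper bound is one-dimensional and does not charge computation. We leave open the exact uniform analytic rate in rounds, in higher dimensions, and with randomization.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A Two Estimates for Weights

Both estimates are classical in substance; we prove the forms that we need. Fix $L>0$ and the corresponding $s$. Put

$$a_j=\min\{1/s,1/\mu_j\},\qquad P_k=a_1\cdots a_k,\qquad \nu=\#\{j:\mu_j\le s\}\ge1.$$

The sequence $a_j$ is nonincreasing and has sum $w_M(L)$. Moreover,

$$P_kM_k=\prod_{j\le k}\min\{1,\mu_j/s\}\ge2^{-L},\qquad\text{with equality for }k\ge\nu.\tag{4}$$

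Taking $k=1$ gives $w_M(L)\ge2^{-L}/\mu_1$.

**Lemma 5 (Narrow mollifiers).** *If $w_M(L)<\infty$, there is an even smooth probability density $u$, supported in an interval of length $w_M(L)$, with $\|u^{(k)}\|_1\le2^{L+k}M_k$ for all $k\ge0$.*

*Proof.* Let $u$ be the density of $\sum_jX_j$, where the $X_j$ are independent and uniform on $[-a_j/2,a_j/2]$. The derivative of the density of $X_j$ is a signed measure of total variation $2/a_j$. Differentiating each of the first $k$ convolution factors once gives $\|u^{(k)}\|_1\le2^k/P_k$. Apply (4). ∎

**Lemma 6 (Growth of flat functions).** *Let $g\in C^\infty[0,1]$ satisfy $g^{(k)}(0)=0$ and $|g^{(k)}|\le M_k$ for all $k\ge0$. Then $|g(x)|\le2^{-L}$ for every $x\in[0,1]$ with $x<w_M(L)/6$.*

*Proof.* We have $w_M(L)=\nu/s+\sum_{j>\nu}a_j$. Hence either $x\le\nu/(3s)$, or $x<\frac13\sum_{\nu<j\le K}a_j$ for some finite $K$.

In the first case, Taylor's formula and $\nu!\ge(\nu/3)^\nu$ give $|g(x)|\le M_\nu s^{-\nu}=2^{-L}$.

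For the second case, say that a point $t$ has *rank $N$* if $P_j|g^{(j)}(t)|\le2^{-L+j-N}$ for $0\le j\le N$. The origin has every rank. Suppose that $t$ has rank $N>\nu$ and that $0\le h\le a_N/3$. Expand $g^{(j)}$ with a remainder involving $g^{(N)}$, which is bounded by $2^{-L}/P_N$ because of (4). Since $P_j/P_{j+i}\le a_N^{-i}$ for $j+i\le N$, we obtain, for $j<N$,

$$P_j|g^{(j)}(t+h)|\le\sum_{i=0}^{N-j}\frac{(h/a_N)^i}{i!}\,2^{-L+j+i-N}\le e^{2/3}\,2^{-L+j-N}.$$

As $e^{2/3}<2$, the point $t+h$ has rank $N-1$. Starting from rank $K$ at the origin, we reach $x$ with rank $\nu$. The case $j=0$ gives the claim. ∎

## B Proof of the Upper Bound

Constants in this appendix may depend on $F$, but not on the rounding errors.

### B.1 Routines and Universal Search

A *routine* is a finite program with finitely many registers holding bit strings. It can copy, shift, add, subtract, compare and branch, call the oracle, and submit a pair $(z,L)$. Lengths, shift amounts, and $L$ are unary. An instruction costs one plus the number of bits it reads and writes, and it may read just a prefix of a register. Fractions are stored most significant digit first, so truncating a bounded number to $p$ digits costs $O(p)$.

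One fixed multitape interpreter executes each routine with a slowdown depending only on the routine and on $d$. It interleaves the registers on one tape and copies the required prefixes to scratch tapes.

**Lemma 7 (Universal search).** *There is one program in the model such that, for each admissible $F$ and each routine, there are $C,L'$ with the following property. Let $L\ge L'$. Suppose that on every legal transcript the routine submits, within cost $T$, a pair $(z,L)$ with*
$$\|z\|\le L,\qquad\|\nabla F(z)\|\le2^{1-L}.$$
*Then the program has gap at most $2^{-L/2}$ at all rounds $n\ge CT$. The same holds with hypothesis and conclusion both restricted to the nearest-grid oracle.*

*Proof.* The interpreter checks each submission. It accepts if $\|z\|_\infty\le L$ and a call $(z,L)$ returns, without overflow, gradient fields of modulus at most $2^{2-L}$. Checking costs a constant times the cost of submitting. The pair in the hypothesis is accepted. By convexity, every accepted pair with $L$ large satisfies

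$$F(z)-F^*\le\|\nabla F(z)\|_\infty\|z-x^*\|_1\le5d\,2^{-L}(L+\|x^*\|)\le2^{-L/2}.$$

The report is the accepted point with the largest $L$ so far. It is switched only after the new pair has been fully copied.

In phase $t=1,2,\dots$, the program runs the interpreter from scratch on each routine $i\le t$ for $2^{t-i}$ bit actions. A malformed instruction ends that run. The program then finishes scanning any pending reply and erases the scratch space. Since precisions are unary, this takes $O(d2^{t-i})$ actions. Phase $t$ thus uses $O(d2^t)$ actions and cells, with an absolute implied constant.

Before each phase, the program extends its precision ruler to a sufficiently large absolute multiple of $2^t$, which meets the storage constraint. It performs one action per padding round, which meets the work constraint, as in Anonymous (2026, Lemma 13). A fixed routine $i$ reaches cost $T$ in a phase with $2^t=O(T)$, and this phase ends by round $O(T)$. ∎

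Now let $F$ be $C^\infty$ near $x^*$. If every $\partial_i^2F$ vanishes near $x^*$, then the positive semidefinite Hessian vanishes and $F$ is constant there. A routine can then submit one dyadic minimizer for $L=1,2,4,\dots$, and Lemma 7 gives linear convergence.

We may therefore fix a dyadic point $x^\circ$, near which $F$ is smooth, and a coordinate $i$ with $\lambda=\partial_i^2F(x^\circ)>0$. All queries below lie in a bounded set. We keep their precisions above a fixed constant, which excludes overflow.

### B.2 Arithmetic at Linear Cost

**Lemma 8 (Multiplication by the oracle).** *A routine multiplies $p$-bit integers exactly at cost $O(p)$.*

*Proof.* Put $h(t)=F(x^\circ+te_i)$ and $\delta=2^{-p}$. For $u,v$ in a fixed bounded range, Taylor's formula gives

$$\delta^{-2}\big[h(\delta u+\delta v)-h(\delta u)-h(\delta v)+h(0)\big]=\lambda uv+O(\delta).$$

Four replies of precision $p$ add an error of at most $4\delta^6$. After increasing $p$ by a constant, we can thus compute $u\star v:=\lambda uv$ to $p$ digits at cost $O(p)$.

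Store a dyadic $\kappa_0$ with $|1-\lambda^2\kappa_0|\le1/4$. The update $\kappa^+=2\kappa-(\kappa\star\kappa)\star1$ satisfies $1-\lambda^2\kappa^+=(1-\lambda^2\kappa)^2$. Computing $\kappa_k$ to $2^k+O(1)$ digits gives $|1-\lambda^2\kappa_k|\le2^{-2^k-1}$ by induction. The costs form a geometric sum, so $p$ digits of $\lambda^{-2}$ cost $O(p)$.

Finally, $uv=(u\star v)\star\lambda^{-2}$. Scale the two integers by $2^{-p}$, compute their product with error below $2^{-2p-1}$, and round. ∎

Division and square roots to $p$ digits now also cost $O(p)$, by Newton iteration with doubling precision (Brent & Zimmermann, 2010, Chapters 3–4).

**Lemma 9 (Polynomials of fixed size).** *Fix a degree and a number $k$ of variables. Given such a polynomial $G$ with $O(p)$-bit rational coefficients, a routine finds at cost $O(p)$ a dyadic $u\in[-1,1]^k$ with $G(u)\le\min_{[-1,1]^k}G+2^{-p}$.*

*Proof.* **1. Univariate roots.** Let $P$ be monic of fixed degree $D$, with $O(p)$-bit coefficients in $\mathbb Q(\sqrt{-1})$. We show by induction on $D$ that cost $O(p)$ suffices to list $O(1)$ points such that each root is within $2^{-p}$ of one of them. The case $D=1$ is immediate.

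Translate exactly so that the roots sum to zero. If now $P=z^D$, we are done. Otherwise rescale the variable by a power of two, with exponent $O(p)$ in modulus, so that

$$P=z^D+\sum_{j=2}^D\alpha_jz^{D-j},\qquad\tfrac14\le\max_j|\alpha_j|^{1/j}\le1.$$

The bit lengths of the coefficients determine this exponent up to $O(1)$. The required number of digits remains $O(p)$.

These normalized polynomials form a compact set, and none has all its roots equal. Each is therefore a product of two coprime, monic, nonconstant factors. At such a pair the map $(Q,R)\mapsto QR$ has an invertible derivative, because its determinant is the resultant up to sign. Hence each normalized polynomial has a neighborhood on which Newton's method for $QR=P$ converges quadratically, with uniform constants, from one rational starting pair. Cover the compact set by finitely many such neighborhoods, taken to be rational boxes. Store the boxes and starting pairs in the routine.

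Newton's method with doubling precision gives monic $\widetilde Q,\widetilde R$ within $2^{-Cp}$ of exact factors $Q,R$, at cost $O(p)$. A root $\zeta$ of $Q$ has $|\zeta|\le2$, so $|\widetilde Q(\zeta)|=O(2^{-Cp})$. It therefore lies within $O(2^{-Cp/D})$ of a root of $\widetilde Q$. The same holds for $R$. Choose $C$ large and apply the induction hypothesis.

**2. Reduction to roots.** Consider the lexicographically first minimizer of $G$ on the cube. By Tarski–Seidenberg quantifier elimination, the condition "$t$ is its $i$th coordinate" is a Boolean combination of sign conditions on a fixed finite list of integer polynomials in $t$ and the coefficients of $G$. For a given $G$, exactly one $t$ satisfies the condition. That $t$ is a root of a listed polynomial that is not identically zero in $t$, since otherwise all signs would be constant near it.

Substitute the coefficients of $G$ exactly, and apply step 1 with accuracy $2^{-Cp}$. Taking real parts, rounding, and clipping to $[-1,1]$ gives $O(1)$ dyadic candidates for each coordinate. Evaluate $G$ at all combinations and return the best. This suffices for large $C$, because $G$ is $2^{O(p)}$-Lipschitz on the cube. ∎

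### B.3 Partial Minimization

Let $W=\{(0,y)\}$, so that $W\cap V=\{0\}$. This subsection is needed only if $W\ne\{0\}$.

**Lemma 10 (Uniform growth).** *There are $m\ge2$ and $c,\tau>0$ such that, for $\|x-x^*\|\le\tau$ and $h\in W$ with $\|h\|\le\tau$,*
$$F(x+h)-F(x)-\langle\nabla F(x),h\rangle\ge c\|h\|^m.$$

*Proof.* A unit vector $e\in W$ is not in $V$, so $\partial_e^jF(x^*)\ne0$ for some $j\ge2$. By compactness, there is $m$ such that $\max_{2\le j\le m}|\partial_e^jF(x)|$ is bounded away from zero for all such $e$ and all $x$ near $x^*$.

The function $\psi(t)=F(x+te)-F(x)-t\,\partial_eF(x)$ is nonnegative and nondecreasing for $t\ge0$. By equivalence of norms on polynomials of degree at most $m$, its Taylor polynomial of that degree has maximum modulus at least $c't^m$ on $[0,t]$, for $t\le1$. Thus $\psi(t)=\max_{[0,t]}|\psi|\ge c't^m-O(t^{m+1})$. ∎

**Lemma 11 (Inner solver).** *There is a dyadic cube $U$, with $v^*$ in its interior, on which $y(v)$ exists and is unique. For dyadic $v\in U$ of length $O(L)$, a routine computes $y(v)$ to $L$ digits at cost $O(L)$.*

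*Proof.* By Lemma 10, $y^*$ is a strict minimizer of $F(v^*,\cdot)$. Continuity and convexity imply that $F(v,\cdot)$ has a minimizer $y(v)$ for $v$ near $v^*$, and that $y(v)\to y^*$ as $v\to v^*$. Lemma 10 gives uniqueness.

Suppose we know $\hat y$ with $\|\hat y-y(v)\|_\infty\le\rho=2^{-p}$. Interpolate $u\mapsto F(v,\hat y+\rho u)$ on a fixed dyadic tensor grid in $[-1,1]^{\dim W}$ with $2m+1$ nodes per axis. To obtain the values, truncate $v$ to $(2m+1)p$ digits and query at precision $(2m+1)p$. Their errors are $O(\rho^{2m+1})$. Interpolation reproduces the Taylor polynomial of total degree $2m$, so the interpolant also has uniform error $O(\rho^{2m+1})$.

Minimize the interpolant to this accuracy by Lemma 9. The resulting point $y'$ satisfies $F(v,y')-F(v,y(v))=O(\rho^{2m+1})$. Lemma 10 gives

$$\|y'-y(v)\|=O(\rho^{2+1/m})\le\rho^2/2$$

once $\rho\le\rho_0$, with constants uniform near $x^*$. Rounding $y'$ to $2p+1$ digits gives accuracy $\rho^2$. The step costs $O(p)$.

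Choose a small power of two $\rho_0$ first. Then choose a dyadic starting point within $\rho_0/2$ of $y^*$, and choose $U$ so that $\|y(v)-y^*\|\le\rho_0/2$ on $U$. The precisions double, so their sum is $O(L)$. ∎

### B.4 Cuts and Every-Round Convergence

We use the standard rounded ellipsoid update (Grötschel et al., 1988, Section 3.2; see also Anonymous, 2026, Lemma 7). In fixed dimension, starting from a unit ball, it has three properties:

- The new ellipsoid contains the retained half $\{v'\in E:\langle g_v,v'-v\rangle\le0\}$.
- The volume decreases by a fixed factor.
- After $j$ cuts the stored numbers have $O(j+1)$ digits, and a cut takes $O(1)$ arithmetic operations and square roots.

The digit bound holds because the semiaxes remain between $2^{-O(j)}$ and $2^{O(j)}$, so a small fixed dilation absorbs rounding errors of size $2^{-C(j+1)}$. In dimension one the update is bisection.

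*Proof of Theorem 1.* **1. The cuts retain the target.** Let $\Lambda>0$ be a Lipschitz constant of $\nabla F$. Suppose step 4 makes a cut, and put $\bar x=(v,y(v))$. Then $\|\nabla F(\bar x)\|\ge\varepsilon/2$, so $F(\bar x)-F^*\ge\varepsilon^2/(8\Lambda)$. The $y$-part of $\nabla F(\bar x)$ is zero. For any $x'=(v',y')$ with $v'\in U$ and $F(x')\le F^*+\varepsilon^3$, convexity gives

$$\langle g_v,v'-v\rangle\le\varepsilon^3-\frac{\varepsilon^2}{8\Lambda}+\varepsilon^5\operatorname{diam}U<0,$$

provided $L_0$ is large. Face cuts retain all of $U$.

**2. Cost.** Through epoch $L$, the ellipsoid therefore contains a ball of radius $\Omega(r(3L))$ around $v^*$. Let $k_i$ be the number of cuts in epoch $L_i=2^iL_0$. Comparing volumes gives

$$\sum_{j\le i}k_j=O\big(\log(2/r(3L_i))\big).\tag{5}$$

The Lipschitz gradient gives $r(L)=\Omega(2^{-L/2})$, so this sum is $O(L_i)$. All numbers in epoch $L_i$ thus have $O(L_i)$ digits, and each iteration costs $O(L_i)$. The cost through this epoch is

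$$\mathcal T_i=O\Big(\sum_{j\le i}L_j(1+k_j)\Big)=O\big(L_i\log(2/r(3L_i))\big).\tag{6}$$

For large $L_0$, the submissions satisfy Lemma 7. The gap is therefore at most $2^{-L_i/2}$ from round $C L_i\log(2/r(3L_i))$ onward.

**3. Part (a).** For a sufficiently large constant $B$ and every unit $e\in V$, the function $x\mapsto[F(x^*+xe/B)-F^*]/B$ satisfies Lemma 6. Hence

$$r(3L)\ge B^{-1}\min\{1,w_M(4L)/7\}\qquad(L\ge\log B).$$

The gap is thus at most $2^{-L_i/2}$ whenever $n\ge CT_M(4L_i)$. For large $n$, the largest such $L_i$ is at least $\Phi_M(n/C)/8$. By (2), this is at least $\Phi_M(n)/(8C)$.

**4. Part (b).** Taylor's formula on $V$ gives $r(L)\ge c_k2^{-L/k}$ for every $k$. The bound (6) is then $o(L_i^2)$.

**5. Part (c).** Under the nearest-grid oracle, every restart of the routine repeats the same run. For a Gevrey weight, (5) is $O(i+1)$. The first bound in (6) gives

$$\sum_{i\le I}\mathcal T_i/L_i=O\Big(\sum_{j\le I}(1+k_j)\Big)=O(I+1).$$

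Hence $\mathcal T_i=O(L_i)$ for infinitely many $i$. Apply Lemma 7 to those epochs. ∎

## C Proof of the Lower Bound

### C.1 Properties of the Family

**Lemma 12.** *The function $f_\xi$ in (3) is convex and $C^1$, with minimum $0$. The two possible intervals $I_{j+1}$ are disjoint subsets of $I_j$. In addition:*

1. *Outside $I_j$, both $f_\xi$ and $f_\xi'$ depend only on $\xi_1,\dots,\xi_{j-1}$.*
2. *On $I_j$, we have $|f_\xi|,|f_\xi'|\le2\sigma_j$.*
3. *Outside $I_j$, we have $f_\xi\ge\sigma_j\ell_j$.*
4. *If $\sum_j\sigma_j\|u_j^{(i)}\|_1<\infty$ for all $i\le k$, then $f_\xi\in C^{k+1}$, and these sums bound $\|f_\xi^{(i+1)}\|_\infty$.*

*Proof.* The $j$th summand is smooth, convex, nonnegative, and $\sigma_j$-Lipschitz. Since $\phi_j$ vanishes on $[0,\ell_j]$, this summand vanishes on

$$c_j+\xi_j[\ell_j/8,\,7\ell_j/8]=I_{j+1}.$$

This formula also proves nesting and disjointness. All summands vanish at the common point of the intervals. The series and its derivative therefore converge locally uniformly, and the minimum is $0$.

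For property 1, evaluate $\phi_j$ on its two affine tails. For $|t|\ge\frac52\ell_j$,

$$\phi_j(t)+\theta_j|t-\ell_j/2|=(1+\theta_j)|t|-(1+\theta_j/2)\ell_j.$$

Since $u_j$ is even, $\phi_j*u_j=\phi_j$ for $|t|\ge3\ell_j$. Thus, for $x\notin I_j$ and $i\ge j$, the $i$th summand equals

$$S_i|x-c_i|-S_{i+1}|x-c_{i+1}|-\sigma_i(1+\theta_i/2)\ell_i.$$

These terms telescope to $S_j|x-c_j|$ minus a constant independent of $\xi$. This proves property 1 for values. It follows for derivatives because the complement of $I_j$ is open.

On $I_j$, the summands with $i<j$ vanish. Hence $|f_\xi'|\le S_j\le2\sigma_j$ and $0\le f_\xi\le6\ell_jS_j\le2\sigma_j$, which is property 2. Property 3 follows from $\phi_j(t)\ge\ell_j$ for $|t|\ge3\ell_j$. Property 4 follows from $(\phi_j*u_j)^{(i+1)}=\phi_j'*u_j^{(i)}$ and $|\phi_j'|\le1$. ∎

### C.2 The Cost of One Block

**Lemma 13.** *Let the signs be independent and uniform, and put $n_b=\lfloor2^{b-14}L_b\rfloor$. For every randomized program, every $b\ge6$, and each fixed $n\le n_b$,*
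$$\Pr\big[F(z_n)<2^{-L_b-12\cdot2^b}\big]\le0.82^{\,2^b-1}.$$

*Proof.* Put $J=2^b$ and $N=J-1$. Condition on the program's random bits and on all signs except the $N$ signs $\xi_J,\dots,\xi_{2J-2}$. We identify points with their first coordinates. By property 3, the event implies $z_n\in I_{2J-1}$.

**1. Few queries are precise.** Call a query *coarse* if $p<L_b/8$, and *precise* otherwise. Padding calls are coarse. A coarse query in $I_J$ receives all-zero fields, because $2\sigma_J<\eta_p/2$. Outside $I_J$, the reply does not depend on the unknown signs. Thus no coarse reply depends on them.

By (1), at most $1024n/L_b+1\le J/16+1$ precise replies are delivered through round $n$. List their query points in order and append $z_n$. The list has at most $J/16+2\le N/8$ entries.

**2. Encoding the signs.** Maintain an index $j$, initially $J$, and process the listed points $x$ in order. If $j=2J-1$ or $x\notin I_j$, record nothing. Otherwise let $i$ be the largest index in $[j,2J-2]$ with $x\in I_i$. Record $(i,\xi_i)$ and set $j\leftarrow i+1$.

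A decoder holding this record can replay the run while knowing all signs below $j$. It computes the next point $x$ and tests whether $x\in I_j$. If a pair is due, it reads $(i,\xi_i)$. Because the two choices at each level are disjoint, the fact that $x\in I_i$ reveals $\xi_j,\dots,\xi_{i-1}$. After the update, either all unknown signs are known or $x\notin I_j$. In both cases the decoder can compute the reply, using property 1 in the second.

**3. Counting.** If $z_n\in I_{2J-1}$, the process ends with $j=2J-1$, so the record determines all $N$ signs. A record is a set of at most $N/8$ levels with a sign for each. The number of records is at most

$$\sum_{i\le N/8}\binom Ni2^i\le8^{N/8}(1+2/8)^N.$$

Dividing by $2^N$ gives $(2^{3/8}\cdot5/8)^N\le0.82^N$. ∎

### C.3 Proof of Theorem 2

In each case we give a distribution of objectives under which the failure probabilities of each program are summable. The Borel–Cantelli lemma then gives the eventual bound almost surely. There are countably many programs, so Fubini's theorem supplies one objective that works for all of them.

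**Part (a), nonquasianalytic weights.** Let $L_b\ge1$ be least with $w_M(L_b)\le2^{-6\cdot2^b}$. Then $L_b\to\infty$, and equality holds for large $b$. For $j$ in block $b$, take $u_j$ from Lemma 5 with $L=L_b$. Its support fits because $2^{-6\cdot2^b}\le\ell_j/8$. Property 4 gives

$$\|f_\xi^{(k+1)}\|_\infty\le\sum_j8^{-j}2^kM_k\le2^kM_{k+1}.$$

Thus $F$ is admissible and of class $C^M$.

Apply Lemma 13 at $n=n_b$. The inequality $w_M(L)\ge2^{-L}/\mu_1$ gives $12\cdot2^b\le3L_b$ for large $b$, so the gap is eventually at least $2^{-4L_b}$. For large $b$ we also have

$$T_M(L_b)\le7\cdot2^bL_b\le2^{18}n_b.$$

By (2), $4L_b\le2^{20}\Phi_M(n_b)$.

**Part (a), quasianalytic weights.** Take $F(x)=(x_1-\alpha)^2$ with $\alpha$ uniform in $[0,1]$. Through round $n$ the program reads at most $B=2^{12}dn$ bits. Given its random bits, it therefore has at most $2^{B+1}$ possible reports. Hence $\Pr[F(z_n)<2^{-4B}]\le2^{2-B}$, which is summable in $n$.

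**Parts (b) and (c).** Let the $u_j$ be rescalings of one smooth bump, so that $\|u_j^{(i)}\|_1=C_i8^{ij}$. Take $L_b=6k_b2^b$, where $k_b\ge1$ is nondecreasing and $k_b=O(b+1)$. If $j$ is in block $b$ and $k_b\ge i$, then $\sigma_j\|u_j^{(i)}\|_1\le C_i8^{-j}$. Thus $F$ is admissible. It is $C^k$ if $k_b=k$, and it is $C^\infty$ if $k_b\to\infty$.

Since $\sum_bn_b\,0.82^{2^b-1}<\infty$, we can apply Lemma 13 to every $n$ with $n_{b-1}<n\le n_b$. For these $n$ we have $2^b\le2^7\sqrt{n/k_{b-1}}$, and the gap is eventually at least $2^{-18k_b2^b}$. Taking $k_b=k$ proves (b). For (c), let $k_b\to\infty$ so slowly that, for large $b$, we have $2304k_b\le\Psi(n)/\sqrt n$ whenever $n\ge4^{b-7}$. ∎

Corollary 3 follows from Theorems 1(a) and 2(a), since $\Phi_M(n)=n$ for quasianalytic weights and $\Phi_M(n)=o(n)$ for all others.

## D Proof of the Uniform Analytic Bounds

### D.1 Moving the Minimizer of a Convex Polynomial

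**Lemma 14.** *Let $N\ge2$ and $D=400N$. An adversary can answer $N$ adaptive value-and-derivative queries $x_1,\dots,x_N\in[-2,2]$ consistently with a convex polynomial $P$ that has minimum $0$, attained in $[-1,1]$, and satisfies*
$$|P(z)|\le5^D\ \ (|z|\le3),\qquad P(x_j)\ge2^{-O(N^2\log N)}\ \ (1\le j\le N).$$

*Proof.* **1. A moving basis.** Put $\delta_j=D^{-3j}$ and $c_0=0$. On receiving $x_j$, choose $c_j=c_{j-1}\pm\delta_j$ so that $|x_j-c_j|\ge\delta_j$. Set $\kappa_j=\delta_j/(4|x_j-c_j|)\le1/4$.

The center $c$ moves continuously through $c_0,c_1,\dots$. After reaching $c_j$, it stays within $\delta_j/2$ of it. From then on, $\lambda_j=\kappa_j(c-x_j)$ satisfies

$$\delta_j/8\le|\lambda_j|\le3\delta_j/8.\tag{7}$$

Writing $\bar k=\lceil k/2\rceil$, define

$$y_j=\kappa_j\frac{x-x_j}{x-c}=\kappa_j+\frac{\lambda_j}{x-c},\qquad B_k=(x-c)^D\prod_{i\le k}y_{\bar i}.$$

For $k\le2N$, $B_k$ is a polynomial in $x$ of degree $D$ that vanishes at $c$. After $j$ queries, the adversary holds $P=\sum_{k=0}^{2j}\beta_kB_k$. Initially $\beta_0=1$.

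**2. Preserving past replies.** Consider the move from $c_j$ to $c_{j+1}$. For $k<2j$,

$$\partial_cB_k=-\frac{(D-k)B_k}{x-c}=-\frac{D-k}{\lambda_{\overline{k+1}}}\big(B_{k+1}-\kappa_{\overline{k+1}}B_k\big).$$

Let the coefficients follow the linear differential equations

$$\frac{d\beta_k}{dc}=\frac{D-k+1}{\lambda_{\bar k}}\beta_{k-1}-\frac{(D-k)\kappa_{\overline{k+1}}}{\lambda_{\overline{k+1}}}\beta_k,$$

where the first term is omitted for $k=0$ and the second for $k=2j$. Then $dP/dc=\beta_{2j}\,\partial_cB_{2j}$. This polynomial is divisible by $\prod_{i\le j}(x-x_i)^2$, so all past values and derivatives are preserved.

After the move, append $\beta_{2j+1}=0$ and $\beta_{2j+2}=1$. The new term is divisible by the same product. Answer $x_{j+1}$ using the resulting polynomial.

By (7), $\|d\beta/dc\|_\infty\le10D\|\beta\|_\infty/\delta_j$, while the move has length $D^{-3}\delta_j$. As long as $\|\beta\|_\infty\le2$, each move changes a coefficient by at most $20/D^2$. The final coefficients therefore satisfy $|\beta_{2j}-1|\le0.1$ and $|\beta_{2j+1}|\le0.1$.

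**3. Size.** Put $Y_0=1$ and $Y_j=y_1\cdots y_j$. For $x\ne c$, the final polynomial is $P=(x-c)^DS$, where

$$S=\sum_{j\le N}\beta_{2j}Y_j^2+\sum_{j<N}\beta_{2j+1}Y_jY_{j+1}\ge0.8\sum_{j\le N}Y_j^2\ge0.8.$$

Thus $P\ge0=P(c)$ and $P(x_j)\ge0.8(\delta_N/2)^D$. On $|z|\le3$, each of the factors $z-c$ and $\kappa_j(z-x_j)$ has modulus at most $4$. Hence $|P|\le1.1(2N+1)4^D\le5^D$.

**4. Convexity.** Fix a real $x\ne c$. Put

$$\zeta_j=\frac{\lambda_j}{x-c},\qquad\overline Y_j=\prod_{i\le j}(\kappa_i+|\zeta_i|),\qquad\mathcal D=(x-c)\frac d{dx}.$$

Since $\mathcal D\zeta_j=-\zeta_j$, the operator $\mathcal D$ multiplies each monomial in the $\zeta_j$ by minus its degree. Expanding $S$ gives

$$|\mathcal D^qS|\le1.2\,(2N)^q\sum_j\overline Y_j^{\,2}\qquad(q=1,2).$$

By (7), $|\zeta_{i+1}|\le|\zeta_i|/4$. Let $h$ be the number of indices with $|\zeta_i|\ge1/2$. For $j\le h$,

$$\frac{\overline Y_j}{|Y_j|}\le\prod_{i\le h}\frac{|\zeta_i|+1/4}{|\zeta_i|-1/4}\le\prod_{l\ge0}\frac{2\cdot4^l+1}{2\cdot4^l-1}<5.$$

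For $j>h$, we have $\overline Y_j\le(3/4)^{j-h}\overline Y_h$. Hence $\sum_j\overline Y_j^{\,2}\le58\sum_jY_j^2$, and so $|\mathcal D^qS|\le90(2N)^qS$. Finally,

$$(x-c)^2P''=(x-c)^D\big[D(D-1)S+(2D-1)\mathcal DS+\mathcal D^2S\big].$$

The bracket is at least $[D(D-1)-360ND-360N^2]S$, which is positive for $D=400N$. ∎

*Proof of Theorem 4(a) and (b).* Take $f=6^{-D}P$ on $[-2,2]$ and extend it by its tangent lines. Cauchy's estimates give $|f|,|f'|,|f''|\le1$ on $[-2,2]$, so $f\in\mathcal H$.

Give the adversary the queries $\pm2$ first. Their answers determine all replies outside $[-2,2]$. Give it the output, clipped to $[-2,2]$, as the last query; clipping cannot increase the gap. Lemma 14 with $N+3$ queries proves (a).

For (b), set $L=\lceil N^2\log N\rceil$ and scale $f$ by $2^{-L-1}$. Every query in $[-2,2]$ with $p<L/8$ now receives zero fields, so it need not be passed to the adversary. By (1), at most $1024n/L+1$ replies with $p\ge L/8$ arrive through round $n$. This bound also holds if $n$ counts reply bits. We can choose $N=O((n/\log n)^{1/3})$ with $1024n/L+4\le N$. Lemma 14 then gives gap at least $2^{-O(N^2\log N)}$, which is the claimed bound. ∎

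### D.2 A Matching Query Algorithm

We use Landau's lemma (Titchmarsh, 1986, Section 3.9, Lemma α). If $g$ is holomorphic on $|z-x_0|\le r$ and $|g/g(x_0)|<e^K$ there, with $K>1$, then

$$\frac{g'(z)}{g(z)}=\sum_\zeta\frac1{z-\zeta}+O(K/r)\qquad(|z-x_0|\le r/4).$$

The sum is over the zeros with $|\zeta-x_0|\le r/2$, counted with multiplicity. By Jensen's formula, there are $O(K)$ of them.

*Proof of Theorem 4(c).* Let $L$ be large, and put $\varepsilon=2^{-L}$ and $g=f'$. It suffices to obtain gap $O(\varepsilon)$. All queries have precision $L$ and lie in $[-5/4,5/4]$. If an observed derivative has modulus at most $2\varepsilon$, return that point. We may thus assume that $|g|\ge\varepsilon$ at every query and that all observed signs are correct.

**1. Setup.** Query $\pm1$, and bisect until the bracket around $x^*$ has length at most $L^{-4}$. Apply Landau's lemma at an endpoint, with $r=1/2$ and $K=O(L)$. Let $\nu(t)$ count the listed zeros within distance $t$ of $x^*$. Then $1\le\nu(t)=O(L)$.

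Let $B\asymp L^{1/4}$ be a power of two, and let $\theta=L^{-1/3}$. Each *stage* replaces a bracket $[l,l+\ell]$ by one of length $\ell/B$. Call the stage *good* if

$$\nu(L^3\ell)\le(1+\theta)\,\nu(\ell/L).$$

The intervals $[\ell/L,L^3\ell]$ have bounded overlap over the stages, and $\ln\nu$ has total variation $O(\log L)$. Hence only $O(L^{1/3}\log L)$ stages are not good.

**2. The derivative in a good stage.** Write $\nu=\nu(\ell/L)$ and consider $\ell/2\le x-x^*\le5\ell$. By Landau's lemma, $\ln|g(x)|-\sum_\zeta\ln|x-\zeta|$ varies by $O(L\ell)$ on this range. The zeros fall into three groups.

- Each of the $\nu$ inner zeros contributes $\ln(x-x^*)+O(1/L)$.
- The zeros farther than $L^3\ell$ together contribute a constant plus $O(L^{-2})$.
- At most $\theta\nu$ zeros remain. For each, the mean of $\ln(|x-\zeta|/\ell)$ over any subinterval of length $\theta\ell$ lies between $\ln(\theta/2)-1$ and $O(\log L)$.

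Since $g$ is nondecreasing, $\ln g(x)$ lies between its means over $[x-\theta\ell,x]$ and $[x,x+\theta\ell]$. Therefore, for a constant $A_0$,

$$\ln g(x)=A_0+\nu\big[\ln(x-x^*)+O(\theta\log L)\big]\qquad(\ell\le x-x^*\le4\ell).$$

**3. Performing a stage.** Query $x_i=l+(i+1)\ell$ for $i=1,2,3$. Write $x_i-x^*=(i+u)\ell$, where $u\in[0,1]$, and let $q(t)=\ln(1+1/t)$. In a good stage,

$$\frac{\ln g(x_3)-\ln g(x_2)}{\ln g(x_2)-\ln g(x_1)}=\frac{q(u+2)}{q(u+1)}+O(\theta\log L).$$

Rounding changes each logarithm by only $O(\varepsilon^7)$. The function $q(t)=\int_0^1(t+s)^{-1}ds$ is strictly log-convex, so the ratio on the right has positive derivative on $[0,1]$. Inverting it locates $x^*$ within $O(\ell\theta\log L)=o(\ell/B)$.

In every stage, compute this estimate and use two sign queries to test the interval of length $\ell/B$ centered at it. If the estimate is undefined or the test fails, use $\log B$ bisections instead. Thus $N$ stages take $O(N+L^{1/3}\log^2L)$ calls.

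**4. Interpolation.** After $N$ stages the bracket has length $\ell\le B^{-N}$. Interpolate $f$ at $N$ equally spaced points in it. By Cauchy's estimates and the bound $2^{O(N)}$ on the Lebesgue constant, the uniform error is at most

$$(C\ell)^N+2^{O(N)}\varepsilon^8.$$

This is at most $\varepsilon$ for a suitable $N=O(\sqrt{L/\log L})$. Return a rational point that minimizes the interpolant on the bracket to within $\varepsilon$. Its gap is at most $3\varepsilon$. ∎
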